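\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\h}{\mathfrak{h}}
\allowdisplaybreaks

\title{Asymptotically Optimal Dwell-times for Fully Actuated Nonlinear Systems with Intermittent State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes how long an agent can operate without GPS when its modeling error has a small bound $\delta$. The agent is fully actuated, has no input limit, and must remain in a convex tube around a desired trajectory. Its drift is nonlinear and time-varying, with a bounded and uniformly continuous Jacobian. For every such system, the best dwell-time that can be guaranteed regardless of when GPS is lost is governed by one number, the smallest growth rate $\lambda$ of the linearized dynamics along paths in the tube. As $\delta\to0$, this dwell-time is $(1+o(1))\lambda^{-1}\ln(1/\delta)$ if $\lambda>0$. It is finite but superlogarithmic if $\lambda=0$, and it is infinite for some $\delta>0$ if and only if $\lambda<0$. The main step is a converse theorem that covers all inputs, including those that keep the error bounded by nonlinear folding. As consequences, learning the parameters to within a multiple of the disturbance bound is asymptotically optimal when $\lambda>0$, and every $C^1$ autonomous system with a compact asymptotically stable set acquires an exponentially stable periodic solution under a suitable additive periodic input.
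\end{abstract}

\section{Introduction}
Vehicles that operate underwater, underground, or under jamming must navigate for long periods on a model of their own dynamics. Errors in the model accumulate until a new measurement is needed. The useful length of a GPS-denied interval, called the dwell-time, therefore depends on the quality of the model.

Chen, Bell, Deptula, and Dixon \cite{chen} treat this situation as a switched system and obtain sufficient dwell-time conditions from a Lyapunov function. Qureshi et al.\ \cite{qureshi} add parameter estimation by memory regressor extension (MRE) and express the dwell-time in terms of the remaining modeling error $\delta$. In both works the guaranteed dwell-time is of order $\ln(1/\delta)$, with a coefficient set by Lipschitz constants and gains. These conditions do not say what a given system can actually achieve. In particular, they leave open whether the logarithmic return on learning is unavoidable, and whether a sufficiently good model can remove the need for GPS.

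It is known that the choice of motion matters. Vibrational control \cite{meerkov}, entrainment in convergent regions \cite{jackson}, and open-loop contraction design \cite{lee} stabilize a trajectory without feedback by making its linearization stable. These methods provide sufficient conditions. Necessity is harder, because a nonlinear system can remain bounded without contracting. Near a chaotic attractor, for example, trajectories separate exponentially, yet folding confines them forever, even under small disturbances. Instability of the linearization along a planned trajectory thus gives no upper bound on the dwell-time.

The main contribution of this paper is a proof that folding gives no asymptotic advantage to a fully actuated agent in a convex tube. Let $\tau(\delta)$ be the optimal dwell-time, and let $\lambda$ be the smallest growth rate of the linearized dynamics along paths in the tube, both taken for the worst starting time. If inputs are unrestricted and the Jacobian of the drift is bounded and uniformly continuous, then
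\begin{equation}\label{eq:main}
\lim_{\delta\to0}\frac{\ln(1/\delta)}{\tau(\delta)}=\max\{\lambda,0\},
\qquad
\tau(\delta)=\infty\ \text{for some }\delta>0\iff\lambda<0 .
\end{equation}
These statements hold for each individual system, in every dimension, with no periodicity, hyperbolicity, or genericity assumption. The second is a converse to open-loop contraction design: if any input keeps the agent robustly in the tube without feedback, then some input creates an exponentially stable trajectory in the tube.

For a time-invariant drift, $e^\lambda$ is a lower spectral radius in the sense of Gurvits \cite{gurvits}. The closest mathematical work is that of Bochi and Morris \cite{bochimorris}, who express the smallest lower spectral radius attainable by small perturbations through an exterior power. Their device of equalizing singular values by inserting a short product between two long ones, also used in \cite{bochiviana}, is borrowed here. The index that selects the exterior power is modeled on the flag type of a semigroup \cite{sanmartin}. Those works concern products of matrices. The new step is to bound such products by the diameter of a reachable set of the nonlinear system, without perturbing the system.

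\section{Problem Formulation}
Consider the agent model of \cite{qureshi},
\begin{equation}\label{eq:plant}
\dot x=f(t,x)+Y(t,x)\theta+u+d,
\end{equation}
with state $x\in\R^n$, input $u\in\R^n$, parameter $\theta\in\R^p$, and disturbance $d$. Given a desired trajectory $x_d$, the tracking error $z\coloneqq x-x_d$ satisfies
\begin{equation}\label{eq:z}
\dot z=F(t,z)+v+d,
\end{equation}
where
\begin{align*}
F(t,z)&\coloneqq f(t,x_d+z)-f(t,x_d)+\bigl(Y(t,x_d+z)-Y(t,x_d)\bigr)\theta,\\
v&\coloneqq u+f(t,x_d)+Y(t,x_d)\theta-\dot x_d .
\end{align*}
The objective is to keep $z$ in a compact convex set $\X$, called the tube, that has the origin in its interior. Let $r\coloneqq\max_{z\in\X}\|z\|$, and let $\mathcal B$ be the closed ball of radius $2r$ about the origin. The Jacobian of $F$ with respect to $z$ is denoted by $DF$.

\begin{assumption}\label{as:regular}
The functions $f$ and $Y$ are continuous and are $C^1$ in $x$, and $x_d$ is $C^1$. On $\R_{\ge0}\times\mathcal B$, the Jacobian $DF$ is uniformly continuous, $\|DF\|\le L$, and $\|Y(t,x_d(t)+z)\|\le\bar Y$.
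\end{assumption}

\begin{assumption}\label{as:signals}
The disturbance can be any measurable signal with $\|d(t)\|\le\delta$. The input can be any locally integrable signal. No measurements are available during a GPS-denied interval.
\end{assumption}

Without measurements, every combination of observer and controller produces an open-loop signal. Accordingly, a \emph{plan} on an interval that starts at $t_0$ is an initial state $z(t_0)$ together with an input. The initial state is part of the plan because the agent can position itself while GPS is available. A plan is \emph{$\delta$-safe} if $z(t)\in\X$ throughout the interval for every disturbance bounded by $\delta$. The \emph{optimal dwell-time} is
\begin{equation}
\tau(\delta)\coloneqq\sup\{T:\text{for every }t_0\ge0\text{ there is a $\delta$-safe plan on }[t_0,t_0+T]\}.
\end{equation}

Errors in the drift can be absorbed into $\delta$. Specifically, if $\|F'-F\|\le c\le\delta$ on $\mathcal B$ throughout the interval, then
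\begin{equation}\label{eq:transfer}
\text{a plan that is $\delta$-safe for $F$ is $(\delta-c)$-safe for $F'$.}
\end{equation}
Indeed, while a solution for $F'$ lies in $\mathcal B$, it solves \eqref{eq:z} with a disturbance bounded by $\delta$. It therefore lies in $\X$ and never reaches the boundary of $\mathcal B$. In view of \eqref{eq:transfer}, $\theta$ is treated as known until Corollary~\ref{cor:learning}.

\section{Overview}
For a piecewise continuous path $\xi$ in $\X$, let $\Phi_\xi(t,s)$ be the transition matrix of $\dot e=DF(t,\xi(t))e$. The \emph{tube exponent} is
\begin{equation}\label{eq:lambda}
\lambda\coloneqq\lim_{T\to\infty}\frac1T\,\sup_{t_0\ge0}\,\inf_\xi\,\ln\|\Phi_\xi(t_0+T,t_0)\| .
\end{equation}
The limit exists by subadditivity, and $|\lambda|\le L$. It is unchanged if $t_0$ and $T$ are restricted to integers.

The lower bound on $\tau$ comes from following a nearly optimal path in \eqref{eq:lambda}. The upper bound rests on the following alternative. If no choice of path can turn a certain $k$-dimensional plane into a degenerate position, then the flow cannot fold pieces of that plane, and bounded diameter implies bounded $k$-dimensional volume. If, in addition, all planes of lower dimension can be turned in this way, then the path can be chosen to share the growth of that volume equally among $k$ directions. A bound on volume then becomes a bound on the norm.

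To handle general time dependence, let $\Omega$ be the closure of the translates $F(\cdot+k,\cdot)$, $k=0,1,\dots$, under uniform convergence of the functions and their Jacobians on each set $[0,T]\times\mathcal B$. By the Arzel\`a--Ascoli theorem, $\Omega$ is compact and metrizable. Write $F_\omega$ for the vector field $\omega\in\Omega$, and $\sigma:\Omega\to\Omega$ for the shift by one time unit. For a positive integer $m$, let $\M_m(\omega)$ be the closure of the set of matrices $\Phi_\xi(m,0)$ generated by $F_\omega$. These compact sets depend continuously on $\omega$, their elements satisfy $\|g^{\pm1}\|\le e^{Lm}$, and
\begin{equation}\label{eq:cocycle}
\M_{m+m'}(\omega)=\M_{m'}(\sigma^m\omega)\,\M_m(\omega).
\end{equation}
The functions $\mu_m(\omega)\coloneqq\min_{g\in\M_m(\omega)}\ln\|g\|$ are therefore continuous, satisfy $\mu_{m+m'}\le\mu_m+\mu_{m'}\circ\sigma^m$, and give
\begin{equation}\label{eq:lambdahull}
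\lambda=\lim_{m\to\infty}\frac1m\max_{\omega\in\Omega}\mu_m(\omega).
\end{equation}
A \emph{maneuver} is a smooth path $[0,m]\to\operatorname{int}\X$ that vanishes near both endpoints.

\begin{lemma}\label{lem:relax}
The transition matrices of maneuvers are dense in $\M_m(\omega)$. Moreover, if $A$ is continuous and $A(t)\in\operatorname{conv}DF_\omega(t,\X)$ for all $t$, then the transition matrix $\Phi_A(m,0)$ of $\dot e=A(t)e$ belongs to $\M_m(\omega)$.
\end{lemma}
\begin{proof}
Since $\X$ is convex and $0\in\operatorname{int}\X$, maneuvers are dense in $L^1$ among paths in $\X$. This gives the first claim. For the second, divide $[0,m]$ into short intervals. At the left endpoint of each, write $A$ as a convex combination of Jacobians at points of $\X$, and let $\xi$ stay at these points for the corresponding fractions of the interval. As the mesh tends to zero, $\int_0^t(DF_\omega(s,\xi)-A)\,ds\to0$ uniformly in $t$. Integration by parts in
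\[
\Phi_\xi(m,0)-\Phi_A(m,0)=\int_0^m\Phi_A(m,s)\bigl(DF_\omega(s,\xi(s))-A(s)\bigr)\Phi_\xi(s,0)\,ds
\]
shows that the left side tends to zero.
\end{proof}

The next section constructs the inputs that attain the exponent $\lambda$.

\section{Controller Design}
During a GPS-denied interval, the agent follows the shaped reference $x_d+\xi$ using the input
\begin{equation}\label{eq:controller}
v=\dot\xi-F(t,\xi).
\end{equation}
Let $e\coloneqq z-\xi$ denote the resulting error.

\begin{theorem}\label{th:achieve}
Let Assumptions \ref{as:regular} and \ref{as:signals} hold, and let $\alpha>\lambda$. There exist $K\ge1$, $\eta>0$, and a path $\xi:\R_{\ge0}\to\X$, concatenated from a finite set of maneuvers and independent of $\delta$, such that under \eqref{eq:controller},
\begin{equation}\label{eq:ebound}
\|e(t)\|\le K\|e(t_0)\|e^{\alpha(t-t_0)}+K\delta\int_0^{t-t_0}e^{\alpha s}\,ds
\end{equation}
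and $z(t)\in\X$ on every interval $[t_0,t_1]$ on which the right side of \eqref{eq:ebound} is less than $\eta$. If $F$ does not depend on $t$, then $\xi$ can be taken periodic.
\end{theorem}
\begin{proof}
Choose $\alpha'\in(\lambda,\alpha)$ and, by \eqref{eq:lambdahull}, an integer $m$ with $\max\mu_m<\alpha'm$. By Lemma~\ref{lem:relax}, each $\omega$ has a maneuver whose transition matrix has norm less than $e^{\alpha'm}$. The same maneuver works in a neighborhood of $\omega$, so finitely many maneuvers serve all of $\Omega$. One is enough if $F$ does not depend on $t$. Using a suitable maneuver on each interval $[km,(k+1)m]$ gives a path with
\[
\|\Phi_\xi(t,s)\|\le Ke^{\alpha'(t-s)},\qquad t\ge s\ge0,
\]
where $K\coloneqq e^{2(L+|\alpha'|)m}$. Choose $\eta$ smaller than the distance from the maneuvers to the boundary of $\X$, and small enough that
\[
\|F(t,\xi+e)-F(t,\xi)-DF(t,\xi)e\|\le\frac{\alpha-\alpha'}{K}\|e\|\qquad\text{for }\|e\|\le\eta .
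\]
As long as $\|e\|\le\eta$, variation of constants yields $\|e(t)\|\le w(t)$, where
\[
w(t)\coloneqq K\|e(t_0)\|e^{\alpha'(t-t_0)}+\int_{t_0}^te^{\alpha'(t-s)}\bigl((\alpha-\alpha')\|e(s)\|+K\delta\bigr)\,ds .
\]
Since $\dot w\le\alpha w+K\delta$, the bound \eqref{eq:ebound} follows, and $\|e\|$ cannot reach $\eta$ on $[t_0,t_1]$.
\end{proof}

The next two sections show that no input can improve on this exponent.

\section{Structure of the Linearized Dynamics}\label{sec:structure}
For continuous subadditive functions over a continuous map of a compact metric space, the limit in \eqref{eq:lambdahull} equals
\begin{equation}\label{eq:variational}
\sup_{\PP}\lambda_\PP,\qquad\lambda_\PP\coloneqq\lim_{m\to\infty}\frac1m\int\mu_m\,d\PP,
\end{equation}
where $\PP$ ranges over the ergodic invariant probability measures \cite{schreiber,sturman}. Fix one such $\PP$. By Kingman's theorem, $\mu_m/m\to\lambda_\PP$ almost surely (a.s.). The measure is only a tool for selecting starting times; the system remains deterministic.

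\subsection{Block decomposition}
Let $\Psi_\omega(t)$ be the transition matrix of $F_\omega$ from time $0$ along the path $\xi\equiv0$. Let $\h(\omega)$ be the matrix Lie algebra generated by
\begin{equation}\label{eq:generators}
\Psi_\omega(t)^{-1}\bigl(DF_\omega(t,z)-DF_\omega(t,0)\bigr)\Psi_\omega(t),\qquad t\ge0,\ z\in\X .
\end{equation}
For every path, $\Psi_\omega(t)^{-1}\Phi_\xi(t,0)$ solves a linear equation with coefficients in $\h(\omega)$.

A matrix Lie algebra has \emph{finite type} if, for some $q$, no nonzero homogeneous polynomial vector field of degree $q$ has its Jacobian everywhere in the algebra. This property is unchanged by complexification. The analysis uses the following classical theorem of Cartan, proved in \cite{gqs,kn}: \emph{an irreducible complex Lie subalgebra of $\mathfrak{gl}(\nu,\mathbb C)$ that does not have finite type is $\mathfrak{gl}$, $\mathfrak{sl}$, or, for some symplectic form, $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\mathbb CI$.}

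\begin{lemma}\label{lem:blocks}
After replacing $(\Omega,\sigma,\PP)$ by a finite-to-one ergodic extension, there are $\h(\omega)$-invariant subspaces $0=V_0\subset V_1(\omega)\subset\dots\subset V_l=\R^n$ such that a.s.\ $gV_i(\omega)=V_i(\sigma^m\omega)$ for all $g\in\M_m(\omega)$. The algebra $\h_i$ induced on the block $V_i/V_{i-1}$ has one of three types:
\begin{itemize}
\item \emph{rigid:} it has finite type or commutes with a complex structure;
\item \emph{linear:} it is $\mathfrak{gl}$ or $\mathfrak{sl}$;
\item \emph{symplectic:} it is $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\R I$, in dimension at least four.
\end{itemize}
The number of blocks, their dimensions $n_i$, and their types are a.s.\ constant.
\end{lemma}
\begin{proof}
By \eqref{eq:generators}, $\Psi_\omega(1)^{-1}\h(\sigma\omega)\Psi_\omega(1)\subset\h(\omega)$. The dimensions of the two sides have the same distribution, so equality holds a.s.

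Construct a chain of subspaces as follows. Given $V_{i-1}$, choose an irreducible $\h(\omega)$-submodule of $\R^n/V_{i-1}$, and let $V_i/V_{i-1}$ be the sum of all submodules isomorphic to it. There are at most $n$ possible outcomes at each step. The matrix $\Psi_\omega(1)$ maps the finitely many resulting chains at $\omega$ bijectively to those at $\sigma\omega$. Hence the pairs consisting of $\omega$ and a chain carry an invariant measure, uniform over the chains. Take an ergodic component that projects to $\PP$, and keep the notation $(\Omega,\sigma,\PP)$ for it. Since $\Psi_\omega(m)^{-1}g$ preserves every $\h(\omega)$-invariant subspace, $gV_i(\omega)=V_i(\sigma^m\omega)$.

Each block is a direct sum of copies of one irreducible module. Suppose that there are at least two copies. A Jacobian with values in $\h_i$ then has the form $\operatorname{diag}(A(y),\dots,A(y))$. The first component of the vector field depends only on $y_1$, and the second only on $y_2$. Thus $A$ is constant, and $\h_i$ has finite type.

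Suppose now that the block is irreducible. If its complexification is reducible, then $\h_i$ commutes with a complex structure. Otherwise Cartan's theorem applies to the complexification. In the symplectic cases the form is unique up to a factor, so it is proportional to its complex conjugate and can be taken real. This gives the three types; a block that qualifies as rigid is counted as rigid. Dimensions and types are invariant under $\sigma$, and hence a.s.\ constant.
\end{proof}

Choose a basis at each $\omega$ that is adapted to the chain and that puts the form of each symplectic block in standard form. From now on, $g\in\M_m(\omega)$ is written in the bases at $\omega$ and $\sigma^m\omega$. It is then block upper triangular, with diagonal blocks $g^{(i)}$. In a symplectic block, $g^{(i)}$ preserves the standard form up to a nonzero factor, since both $\Psi_\omega(m)$ and $\Psi_\omega(m)^{-1}g$ do so. The objects in this section arise from $\h(\omega)$ and $\M_m(\omega)$ by linear algebra and quantification over compact sets, and all choices are made measurably.

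The symbol $C$ denotes a positive random factor, possibly different at each occurrence, that is \emph{bounded in probability uniformly in $m$}. By invariance of $\PP$, any product of a fixed number of terms $c(\sigma^k\omega)$ has this property, where $c$ is a fixed finite measurable function and $k$ may depend on $m$. In particular, the change of bases alters norms by a factor $C$. For each $\varepsilon>0$, $\PP(C\le e^{\varepsilon m})\to1$ as $m\to\infty$.

\subsection{The critical dimension of a block}
Let $p_{ij}(g)\coloneqq\|\wedge^jg^{(i)}\|$ be the product of the $j$ largest singular values of $g^{(i)}$, with $p_{i0}\coloneqq1$. These quantities are submultiplicative. Fix a nonrigid block, write $\nu=n_i$, and omit the index $i$ where it is clear. Set
\[
\mathcal J\coloneqq\{1,\dots,\nu-1\}\ \text{ (linear block)},\qquad
\mathcal J\coloneqq\{1,\dots,\nu/2\}\ \text{ (symplectic block)}.
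\]
For $j\in\mathcal J\cup\{\nu\}$, let $\mathcal D_j$ be the set of unit decomposable $j$-vectors. In a symplectic block with $j\in\mathcal J$, include only those that represent isotropic subspaces. Both $\wedge^jg^{(i)}$ and its transpose map elements of $\mathcal D_j$ to nonzero multiples of elements of $\mathcal D_j$. The span $\mathcal W_j$ of $\mathcal D_j$ is one-dimensional for $j=\nu$, and otherwise is a fundamental representation of $\mathfrak{sl}$ or $\mathfrak{sp}$. It is therefore absolutely irreducible under $\h_i$ \cite[\S15.2, \S17.2]{fulton}.

The singular value decomposition gives $a_g,b_g\in\mathcal D_j$ such that
\begin{equation}\label{eq:svd}
\wedge^jg^{(i)}=p_j(g)\,a_gb_g^\top+R_g,\qquad
\|R_g\|\le\sqrt{p_{j-1}(g)\,p_{j+1}(g)}\quad(j\in\mathcal J),
\end{equation}
with $R_g=0$ for $j=\nu$. Indeed, $\|R_g\|$ is $p_{j-1}(g)$ times the $(j+1)$st singular value. In a symplectic block one uses the decomposition $g^{(i)}=\kappa O_1\operatorname{diag}(S,S^{-1})O_2$, where $S\ge I$ is diagonal and the orthogonal matrices $O_1,O_2$ preserve the form up to sign. This decomposition also shows that
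\begin{equation}\label{eq:symmetry}
p_{\nu/2+1}(g)=p_{\nu/2-1}(g)\,p_\nu(g)^{2/\nu}.
\end{equation}

For $j\in\mathcal J$, define
\begin{equation}\label{eq:mixing}
\Omega_{j,M}\coloneqq\bigl\{\omega:\text{for all }a,b\in\mathcal D_j\text{ there is }h\in\M_M(\omega)\text{ with }\langle b,\wedge^jh^{(i)}a\rangle=0\bigr\}.
\end{equation}
Appending or prepending one factor in \eqref{eq:cocycle} shows that $\Omega_{j,M}\cup\sigma^{-1}\Omega_{j,M}\subset\Omega_{j,M+1}$. By ergodicity, the increasing union $\bigcup_M\Omega_{j,M}$ has probability zero or one. Call $j$ \emph{steerable} if it has probability one.

The \emph{critical dimension} $k_i$ is the smallest $j\in\mathcal J$ that is not steerable, or $\nu$ if there is none. For a rigid block, set $k_i\coloneqq1$.

\begin{lemma}\label{lem:critical}
For a nonrigid block with $k=k_i$, the following hold a.s.
\begin{enumerate}
\item[(a)] For every $M$ there are $a,b\in\mathcal D_k$ such that $\langle b,\wedge^kg^{(i)}a\rangle\neq0$ for all $g\in\M_M(\omega)$.
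\item[(b)] For all sufficiently large $N$, the operators $\wedge^kh^{(i)}$, $h\in\M_N(\omega)$, span the space of all linear operators on $\mathcal W_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition if $k\in\mathcal J$, and from invertibility if $k=\nu$.

For (b), let all matrices act on $\mathcal W_k$, and let $\mathcal E_m(\omega)$ be the span of $\Psi_\omega(m)^{-1}\M_m(\omega)$. These spaces contain $I$. They increase with $m$, since a path can be continued by zero. Let $\mathcal E(\omega)$ be their union. By \eqref{eq:cocycle},
\[
\bigl[\Psi_\omega(m)^{-1}\mathcal E(\sigma^m\omega)\Psi_\omega(m)\bigr]\,\mathcal E_m(\omega)\subset\mathcal E(\omega).
\]
In particular, the space in brackets is contained in $\mathcal E(\omega)$. Their dimensions have the same distribution, so they are equal a.s. Hence $\mathcal E(\omega)$ is an associative algebra.

For the path that equals $z$ on $[t,t+\varepsilon]$ and zero elsewhere, the derivative of $\Psi_\omega(m)^{-1}\Phi_\xi(m,0)$ at $\varepsilon=0$ is the matrix \eqref{eq:generators}. Thus $\mathcal E(\omega)$ contains the action of $\h(\omega)$ on $\mathcal W_k$, which is absolutely irreducible. By Burnside's theorem, $\mathcal E(\omega)$ contains all operators, and it equals $\mathcal E_N(\omega)$ for large $N$.
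\end{proof}

\section{Expansion Analysis for Arbitrary Inputs}
The following theorem states that an input cannot hold the growth of a ball of initial states below the exponent $\lambda$. The term $\gamma z$ will later represent a disturbance.

\begin{theorem}\label{th:expansion}
Let Assumption~\ref{as:regular} hold, and let $\beta,\gamma\in\R$. Suppose that the following is true for infinitely many integers $m$. For every $\omega\in\sigma\Omega$, there are an open ball $B$ of some radius $\varrho$ and an integrable input $v$ such that all solutions of
\begin{equation}\label{eq:gamma}
\dot z=F_\omega(t,z)+\gamma z+v(t),\qquad z(0)\in B,
\end{equation}
remain in $\X$ on $[0,m]$, and the time-$m$ map $\varphi$ satisfies $\operatorname{diam}\varphi(B)\le\varrho\,e^{(\beta+\gamma)m}$. Then $\lambda\le\beta$.
\end{theorem}
\begin{proof}
Assume $\beta<L$, since otherwise there is nothing to prove. By \eqref{eq:variational}, it suffices to show that $\lambda_\PP\le\beta$ in the setting of Section~\ref{sec:structure}.

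Let $\psi\coloneqq e^{-\gamma m}\varphi$. The difference of two solutions of \eqref{eq:gamma} solves $\dot e=(A(t)+\gamma I)e$, where $A(t)$ is the average of $DF_\omega(t,\cdot)$ over the segment that joins them. This segment lies in $\X$ by convexity. Hence, by Lemma~\ref{lem:relax},
\begin{equation}\label{eq:chord}
\psi(y)-\psi(y')\in\M_m(\omega)(y-y'),\qquad D\psi(y)\in\M_m(\omega),\qquad y,y'\in B .
\end{equation}

\smallskip
\noindent\emph{1) From diameter to volume.}
Fix $\varepsilon>0$. Choose $N\ge1$ so that, with probability at least $1-\varepsilon/4$, the spanning property of Lemma~\ref{lem:critical}(b) holds at length $N$ in all nonrigid blocks. Let $m$ be as in the hypothesis. With probability at least $1-\varepsilon/2$, the spanning property holds at both $\omega$ and $\sigma^{N+m}\omega$. Work on this event, and apply the hypothesis at $\omega'\coloneqq\sigma^N\omega$.

In the adapted coordinates, $B$ contains a cube of side $2\ell$, where $\ell=\varrho/C$. Let $Q$ be the concentric open cube of side $\ell$, and let $\Delta$ be the diameter of $\psi(B)$. Then $\Delta/\ell\le Ce^{\beta m}$. The claim is that, for each block,
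\begin{equation}\label{eq:mean}
\frac{1}{\operatorname{vol}Q}\int_Qp_{ik_i}(D\psi(y))\,dy\le C\Bigl(\frac{\Delta}{\ell}\Bigr)^{k_i},
\end{equation}
with $C$ independent of the input and the ball. Fix all coordinates outside block $i$, and let $\chi$ be the $i$th block of $\psi$ as a function of the remaining $\nu=n_i$ coordinates. Then $D\chi=(D\psi)^{(i)}$, and the image of $\chi$ has diameter at most $\Delta$. By Fubini's theorem, it is enough to prove the bound for $D\chi$ on the corresponding $\nu$-dimensional cube $Q_i$. There are three cases.

\emph{Complex structure.} Suppose that $\h_i(\omega')$ commutes with a complex structure. By \eqref{eq:chord}, so does $(\Psi_{\omega'}(m)^{(i)})^{-1}D\chi$. Each component of $\chi$ is therefore the real part of a holomorphic function, and is harmonic for an inner product that depends only on $\omega'$. The interior gradient estimate on the larger cube gives $\|D\chi\|\le C\Delta/\ell$ on $Q_i$.

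\emph{Finite type.} Suppose that $\h_i(\omega')$ has finite type, with degree $q=q(\omega')$. Every $C^1$ vector field on an open convex set with Jacobian in $\h_i$ is a polynomial of degree less than $q$. Indeed, after mollification, its Taylor term of degree $q$ at any point has its Jacobian in $\h_i$ and so vanishes. These polynomial fields form a finite-dimensional space $\mathfrak L$. The space is closed under Lie brackets, because
\[
D(DU\,X-DX\,U)=[DU,DX]+\partial_XDU-\partial_UDX\in\h_i\qquad\text{for }U,X\in\mathfrak L .
\]

In the variable $y=e^{-\gamma t}\Psi_{\omega'}(t)^{-1}z$, equation \eqref{eq:gamma} has a Jacobian in $\h(\omega')$ on the convex set that corresponds to $\X$. Solutions from $B$ stay in the interior of this set, since flow maps are open. By triangularity, solutions that start in the chosen slice share their blocks $i+1,\dots,l$, and the equation for block $i$ does not involve blocks $1,\dots,i-1$. Block $i$ therefore evolves by the flow $\chi_t$ of a field $U_t\in\mathfrak L$ with coefficients integrable in $t$. Moreover, $\chi=\Psi_{\omega'}(m)^{(i)}\chi_m$ up to an additive constant.

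Given a constant vector $w$, solve the linear equation $\dot X_t=DU_t\,X_t-DX_t\,U_t$ in $\mathfrak L$ with $X_m=w$. Then $X_t(\chi_t(y))$ solves the variational equation of the flow, so $D\chi_m(y)X_0(y)=w$. It follows that the entries of $(D\chi)^{-1}$ are polynomials of degree less than $q$. By Cramer's rule, each entry of $D\chi$ is a polynomial of degree less than $nq$ divided by a nonvanishing polynomial. Along any coordinate segment in $Q_i$, each component of $\chi$ thus has at most $nq$ intervals of monotonicity, and total variation at most $nq\Delta$. Integration over these segments gives \eqref{eq:mean} with $k_i=1$.

\emph{Nonrigid block.} Write $k=k_i$ and omit the superscript $(i)$. Take $a,b$ from Lemma~\ref{lem:critical}(a) at $\omega$, with $M=m+2N$. Let $E_a,E_b$ be $\nu\times k$ matrices with orthonormal columns whose exterior products are $a$ and $b$. For $h\in\M_N(\omega)$, $h'\in\M_N(\sigma^{N+m}\omega)$, and $y\in\R^\nu$, consider the map
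\begin{equation}\label{eq:projection}
w\mapsto E_b^\top h'\,\chi(y+hE_aw)\in\R^k,
\end{equation}
defined for those $w\in\R^k$ with $y+hE_aw\in Q_i$. By \eqref{eq:chord}, its values at $w$ and $w'$ differ by $E_b^\top h'ghE_a(w-w')$ for some $g\in\M_m(\omega')$. Since $h'gh\in\M_M(\omega)$,
\[
\det(E_b^\top h'ghE_a)=\langle b,\wedge^k(h'gh)\,a\rangle\neq0 .
\]
The map \eqref{eq:projection} is therefore injective. The integral of the absolute value of its Jacobian determinant equals the volume of its image, which is at most $(2\|h'\|\Delta)^k$. Integrating in $y$ over the orthogonal complement of the range of $hE_a$ gives
\begin{equation}\label{eq:area}
\int_{Q_i}\bigl|\langle b,\wedge^k(h'\,D\chi\,h)\,a\rangle\bigr|\le C\,\Delta^k\ell^{\nu-k}.
\end{equation}

By the spanning property, choose finite sets $\mathcal H\subset\M_N(\omega)$ and $\mathcal H'\subset\M_N(\sigma^{N+m}\omega)$ that give bases of the operators on $\mathcal W_k$. For $g\in\M_m(\omega')$, \eqref{eq:svd} yields
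\[
p_k(g)=\bigl\langle b,(ba_g^\top)(\wedge^kg)(b_ga^\top)\,a\bigr\rangle .
\]
The operators $b_ga^\top$ and $ba_g^\top$ have norm one, so their coefficients in the two bases are bounded by $C$, independently of $a$, $b$, and $g$. Consequently,
\[
p_k(g)\le C\sum_{h\in\mathcal H}\sum_{h'\in\mathcal H'}\bigl|\langle b,\wedge^k(h'gh)\,a\rangle\bigr| .
\]
Together with \eqref{eq:area}, this proves \eqref{eq:mean}.

Divide \eqref{eq:mean} by $(\Delta/\ell)^{k_i}$, sum over $i$, and choose a point of $Q$ at which the resulting integrand is at most its mean. The derivative of $\psi$ at that point is a single matrix $g\in\M_m(\omega')$ with
\begin{equation}\label{eq:single}
p_{ik_i}(g)\le Ce^{k_i\beta m}\qquad\text{for all }i .
\end{equation}

\smallskip
\noindent\emph{2) From volume to the norms of the blocks.}
Call an array $s=(s_{ij})$, $1\le j\le n_i$, \emph{attainable} if, for every $\varepsilon>0$, there are arbitrarily large $m$ such that
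\begin{equation}\label{eq:attainable}
\PP\bigl(\text{some }g\in\M_m(\omega)\text{ has }p_{ij}(g)\le e^{(s_{ij}+\varepsilon)m}\text{ for all }i,j\bigr)\ge1-\varepsilon .
\end{equation}
Set $s_{i0}\coloneqq0$. The attainable arrays form a closed set on which $s_{ij}\ge-jL$. Since $\omega'$ and $\omega$ have the same distribution, \eqref{eq:single} shows that the array with $s_{ik_i}=k_i\beta$ and $s_{ij}=jL$ for $j\ne k_i$ is attainable. Among the attainable arrays with $s_{ik_i}\le k_i\beta$ for all $i$, choose one that minimizes $\sum_{i,j}s_{ij}$.

Consider a nonrigid block $i$ and an index $j\in\mathcal J$ with $j<k_i$. This index is steerable. Given $\varepsilon$, fix $M$ with $\PP(\Omega_{j,M})\ge1-\varepsilon$, and take $m$ as in \eqref{eq:attainable}. With probability at least $1-3\varepsilon$, there are $g\in\M_m(\omega)$ and $g'\in\M_m(\sigma^{m+M}\omega)$ that satisfy the bounds in \eqref{eq:attainable}, and $\sigma^m\omega\in\Omega_{j,M}$. By \eqref{eq:mixing}, choose $h\in\M_M(\sigma^m\omega)$ with $\langle b_{g'},\wedge^jh^{(i)}a_g\rangle=0$. The leading terms in \eqref{eq:svd} then cancel, and in block $i$,
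\[
\wedge^j(g'hg)=(\wedge^jg')(\wedge^jh)R_g+p_j(g)\,R_{g'}(\wedge^jh)\,a_gb_g^\top .
\]
Therefore $g'hg\in\M_{2m+M}(\omega)$ satisfies
\[
p_{ij}(g'hg)\le C\exp\Bigl[\Bigl(s_{ij}+\frac{s_{i,j-1}+s_{i,j+1}}2+2\varepsilon\Bigr)m\Bigr].
\]
For every other pair of indices, submultiplicativity gives $p_{i'j'}(g'hg)\le Ce^{2(s_{i'j'}+\varepsilon)m}$. Since $m$ can be taken arbitrarily large for each $\varepsilon$, the array remains attainable when the single entry $s_{ij}$ is replaced by $\frac12s_{ij}+\frac14(s_{i,j-1}+s_{i,j+1})$. Minimality implies
\begin{equation}\label{eq:convex}
s_{ij}-s_{i,j-1}\le s_{i,j+1}-s_{ij}.
\end{equation}

It follows that $s_{i1}\le s_{ik_i}/k_i\le\beta$ in every block, with the possible exception of a symplectic block with $k_i=\nu$. In that case \eqref{eq:convex} holds for $j\le\nu/2$. By \eqref{eq:symmetry} and minimality, $s_{i,\nu/2+1}\le s_{i,\nu/2-1}+2s_{i\nu}/\nu$. Hence
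\[
2s_{i1}\le s_{i,\nu/2+1}-s_{i,\nu/2-1}\le2\beta .
\]
Thus $s_{i1}\le\beta$ in all blocks.

\smallskip
\noindent\emph{3) From the blocks to the full matrix.}
Fix an integer $J>n$ and $0<\varepsilon<1/(4J)$. For arbitrarily large $m$, with probability at least $1/2$, each of $J$ consecutive intervals of length $m$ admits a matrix whose block diagonal part has norm at most $e^{(\beta+\varepsilon)m}$ and whose strictly block upper triangular part has norm at most $e^{(L+1)m}$. Expand the product of these matrices. Every term with $n$ or more strictly triangular factors vanishes, so on this event
\[
e^{\mu_{Jm}(\omega)}\le C\,2^J\exp\bigl[\bigl((J-n)(\beta+\varepsilon)+n(L+1)\bigr)m\bigr].
\]
Since $\mu_{Jm}/(Jm)\to\lambda_\PP$ a.s.,
\[
\lambda_\PP\le\Bigl(1-\frac nJ\Bigr)(\beta+\varepsilon)+\frac nJ(L+1).
\]
Letting $\varepsilon\to0$ and then $J\to\infty$ gives $\lambda_\PP\le\beta$.
\end{proof}

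\section{Dwell-time Analysis}
Theorems \ref{th:achieve} and \ref{th:expansion} combine to give the main result, which contains \eqref{eq:main}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:regular} and \ref{as:signals} hold for the compact convex tube $\X$.
\begin{enumerate}
\item[(a)] If $\lambda<0$, there is $\delta_0>0$ such that one bounded input $v$, with the corresponding initial state, is $\delta_0$-safe on $[t_0,\infty)$ for every $t_0\ge0$.
\item[(b)] Conversely, if $\tau(\delta)=\infty$ for some $\delta>0$, then $\lambda\le-\delta/r$.
\item[(c)] If $\lambda\ge0$, then $\tau(\delta)$ is finite for all $\delta>0$, and $\ln(1/\delta)/\tau(\delta)\to\lambda$ as $\delta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{1) Sufficiency.} Apply Theorem~\ref{th:achieve} with $e(t_0)=0$. If $\lambda<0$, take $\alpha\in(\lambda,0)$ and $\delta_0<|\alpha|\eta/K$ to obtain (a). If $\lambda\ge0$, every $\alpha>\lambda$ gives
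\[
\tau(\delta)\ge\frac1\alpha\ln\Bigl(1+\frac{\alpha\eta}{K\delta}\Bigr),
\]
so that $\limsup_{\delta\to0}\ln(1/\delta)/\tau(\delta)\le\lambda$.

\emph{2) Necessity.} Suppose that $\tau(\delta)>m+1$. Let $0<\delta'<\delta$ and $0\le\gamma\le\delta'/r$. Each $F_\omega$ is a limit of translates of $F$, so by \eqref{eq:transfer} it has a $\delta'$-safe plan on $[0,m+1]$. Let $\hat z$ be the undisturbed solution of this plan, and set $\varrho\coloneqq\min\{r,\delta'/(1+L)\}$. For $\|w\|<\varrho$, the curve $\hat z(t)+tw$ is a solution on $[0,1]$ with a disturbance bounded by $\delta'$. Thus a ball of radius $\varrho$ is reachable at time $1$.

From time $1$ on, use the disturbance $d=\gamma\Pi(z)$, where $\Pi$ is the nearest-point projection onto $\X$. It is bounded by $\delta'$, so the solutions remain in $\X$, where $d=\gamma z$. Their endpoints form a set of diameter at most $2r$. The condition of Theorem~\ref{th:expansion} therefore holds for this $m$, at every point of $\sigma\Omega$, provided that
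\begin{equation}\label{eq:condition}
2r\le\varrho\,e^{(\beta+\gamma)m}.
\end{equation}

If $\tau(\delta)=\infty$, take $\gamma=\delta'/r$. For every $\beta>-\gamma$, \eqref{eq:condition} holds for all large $m$. Hence $\lambda\le-\delta'/r$, and $\delta'\to\delta$ gives (b).

If $\lambda\ge0$, then $\tau$ is finite by (b). Let $\beta>\liminf_{\delta\to0}\ln(1/\delta)/\tau(\delta)$. Along a sequence that realizes the lower limit, take $\gamma=0$, $\delta'=\delta/2$, and $m=\lceil\tau(\delta)\rceil-2$. Then $m\to\infty$ and $\ln(2r/\varrho)=\ln(1/\delta)+O(1)$, so \eqref{eq:condition} eventually holds. Hence $\lambda\le\beta$, which completes (c).
\end{proof}

Now let $\theta$ be unknown, and let $\bar d>0$ bound the disturbance in \eqref{eq:plant}. Suppose that the GPS-available intervals have produced an estimate with a known bound $\|\theta-\hat\theta\|\le\varepsilon_\theta$. The agent can then use any plan that is $(\bar d+\bar Y\varepsilon_\theta)$-safe for the model with parameter $\hat\theta$. Let $\hat\tau$ be the optimal dwell-time of such plans. The quantities $\tau$ and $\lambda$ continue to refer to the true parameter.

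\begin{corollary}\label{cor:learning}
Under Assumptions \ref{as:regular} and \ref{as:signals}, these plans are $\bar d$-safe for the true system, and
\[
\tau(\bar d+2\bar Y\varepsilon_\theta)\le\hat\tau\le\tau(\bar d).
\]
If $\lambda>0$ and $\varepsilon_\theta=O(\bar d)$, then $\hat\tau/\tau(\bar d)\to1$ as $\bar d\to0$. If $\lambda<0$, then GPS can be switched off permanently once $\bar d+2\bar Y\varepsilon_\theta\le\delta_0$. If $\lambda\ge0$, no estimator and controller can guarantee an infinite dwell-time.
\end{corollary}
\begin{proof}
For the same input $u$, the true and estimated dynamics differ by at most $\bar Y\varepsilon_\theta$ on $\mathcal B$. Apply \eqref{eq:transfer} in both directions, and then Theorem~\ref{th:main}.
\end{proof}

An ultimate parameter error bound proportional to $\bar d$ is what \cite[Theorem~1]{qureshi} provides for MRE under an excitation condition.

Theorem~\ref{th:main} also has a consequence for open-loop control of complex dynamics that does not involve GPS.

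\begin{corollary}\label{cor:entrain}
Let $G:\R^n\to\R^n$ be $C^1$, and suppose that $\dot z=G(z)$ has a nonempty compact asymptotically stable set in the interior of a compact convex set $\X$. Then there is a continuous periodic input $v:\R\to\R^n$ for which $\dot z=G(z)+v(t)$ has a locally exponentially stable periodic solution in $\X$.
\end{corollary}
\begin{proof}
Choose $\varepsilon$ so that the $2\varepsilon$-neighborhood of the stable set lies in $\X$. By asymptotic stability, there are $\varepsilon'\in(0,\varepsilon)$ and $T>0$ such that solutions that start within $\varepsilon'$ of the set remain within $\varepsilon$ of it, and are within $\varepsilon'/2$ of it at time $T$. For small $\delta$, disturbances change these solutions by less than $\varepsilon'/2$ on $[0,T]$. By iteration, the zero input is $\delta$-safe forever. Move the origin into $\operatorname{int}\X$ and absorb $G(0)$ into the input. Theorem~\ref{th:main}(b) gives $\lambda<0$, and Theorem~\ref{th:achieve} with $\alpha\in(\lambda,0)$ and $\delta=0$ gives the result.
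\end{proof}

\section{Examples}
The exponent can be found analytically in the following two examples.

\subsection{A transition as the tube widens}
Consider station keeping with
\[
F(z)=-z+2\begin{bmatrix}e^{z_1}\cos z_2-1\\-e^{z_1}\sin z_2\end{bmatrix},\qquad
\X=[-\tfrac12,\tfrac12]\times[-w,w],\qquad0<w\le\tfrac\pi2 .
\]
The Jacobian is
\[
DF(z)=-I+2e^{z_1}\begin{bmatrix}\cos z_2&-\sin z_2\\-\sin z_2&-\cos z_2\end{bmatrix}.
\]
Its eigenvalues are $-1\pm2e^{z_1}$, so it is unstable at every point of the tube. Let $c\coloneqq2e^{-1/2}\cos w$. The average of the Jacobians at $(-\frac12,\pm w)$ is $\operatorname{diag}(c-1,-c-1)$, and Lemma~\ref{lem:relax} gives $\lambda\le c-1$. Conversely, if $\dot y=DF(\xi)y$ along any path, then $W\coloneqq y_1^2-y_2^2$ satisfies
\[
\dot W=-2W+4e^{\xi_1}\cos\xi_2\,\|y\|^2\ge2(c-1)W .
\]
Starting from $y=(1,0)$ gives $\|y(t)\|\ge e^{(c-1)t}$. Hence
\[
\lambda=2e^{-1/2}\cos w-1 .
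\]
Let $w^*\coloneqq\arccos(\sqrt e/2)\approx0.60$. For $w<w^*$, the optimal dwell-time is asymptotic to $\lambda^{-1}\ln(1/\delta)$. For $w=w^*$, it is finite but superlogarithmic. For $w>w^*$, a sufficiently accurate model removes the need for GPS.

\subsection{The system simulated in \cite{qureshi}}
For this system, $f+Y\theta=(x_2,-\frac12x_1^3)$ and $x_d=(\sin2t,2\cos2t)$. The Jacobian has zero trace, so $\lambda\ge0$ for every tube. Along $x_d$, the linearization is $\ddot y+\frac32\sin^2(2t)\,y=0$. Lyapunov's criterion \cite{magnus} states that all solutions of $\ddot y+a(t)y=0$ are bounded on $\R$ if $a\ge0$ is continuous, nonzero, and $T$-periodic with $T\int_0^Ta<4$. Here $T=\pi/2$ and $T\int_0^Ta=3\pi^2/16$. The transition matrices along $x_d$ are therefore uniformly bounded, and $\lambda=0$.

By Theorem~\ref{th:main}, the dwell-time is finite for every $\delta>0$, whatever controller is used. It is nevertheless much longer than logarithmic. With $v=0$ and $z(t_0)=0$, variation of constants gives $\|z(t)\|\le c_1\int_{t_0}^t(\delta+\|z\|^2)\,ds$ inside the tube, for a constant $c_1$. Thus $\|z\|\le\sqrt\delta$ for $t-t_0\le\delta^{-1/2}/(2c_1)$, and $\tau(\delta)\ge\delta^{-1/2}/(2c_1)$ for small $\delta$. For fixed gains, the condition in \cite{qureshi} guarantees only $O(\ln(1/\delta))$.

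\section{Discussion}
The sign of $\lambda$ determines what a better model is worth. For $\lambda>0$, the logarithmic dependence found in \cite{chen,qureshi} cannot be avoided, and $1/\lambda$ is its exact coefficient. For $\lambda=0$, logarithmic conditions understate the dwell-time by an unbounded factor. For $\lambda<0$, a finite accuracy suffices for indefinite operation. The first example shows that widening the tube can change the regime when no amount of learning can.

The results have several limits. They are asymptotic in $\delta$ and give no rate of convergence, and the order of $\tau(\delta)$ is not determined when $\lambda=0$. The inputs in Theorem~\ref{th:achieve} are bounded independently of $\delta$, but they may be large and rapidly varying. Under input constraints the upper bounds on $\tau$ remain valid, although they need not be attained. Convexity of the tube is used in \eqref{eq:chord}. Finally, no efficient method for computing $\lambda$ or the maneuvers is claimed; lower spectral radii are known to be difficult to compute \cite{bochimorris}.

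\section{Conclusion}
For fully actuated agents with unrestricted inputs, a convex tube, and a bounded, uniformly continuous drift Jacobian, this paper identifies the exponent that governs the optimal GPS-denied dwell-time for small modeling errors. Indefinite operation without feedback is possible exactly when some reference in the tube has an exponentially stable linearization. When the exponent is positive, reference shaping and sufficiently accurate parameter estimates attain the optimal dwell-time to leading order.

Open problems include the growth of the dwell-time when $\lambda=0$, the corresponding theory under input constraints, and tubes that contain obstacles.

\begin{thebibliography}{99}
\bibitem{chen} H.-Y. Chen, Z. I. Bell, P. Deptula, and W. E. Dixon, ``A switched systems approach to path following with intermittent state feedback,'' \emph{IEEE Trans. Robot.}, vol.~35, pp.~725--733, 2019.
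\bibitem{qureshi} M. Qureshi, T. E. Ogri, H. Ramos, W. A. Makumi, Z. I. Bell, and R. Kamalapurkar, ``Improved dwell-times for switched nonlinear systems using memory regression extension,'' arXiv:2504.18457, 2025.
\bibitem{meerkov} S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, pp.~755--762, 1980.
\bibitem{jackson} E. A. Jackson, ``On the control of complex dynamic systems,'' \emph{Physica D}, vol.~50, pp.~341--366, 1991.
\bibitem{lee} J. G. Lee, T. B. Burghi, and R. Sepulchre, ``Open-loop contraction design,'' arXiv:2209.04440, 2022.
\bibitem{gurvits} L. Gurvits, ``Stability of discrete linear inclusion,'' \emph{Linear Algebra Appl.}, vol.~231, pp.~47--85, 1995.
\bibitem{bochimorris} J. Bochi and I. D. Morris, ``Continuity properties of the lower spectral radius,'' \emph{Proc. London Math. Soc.}, vol.~110, pp.~477--509, 2015.
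\bibitem{bochiviana} J. Bochi and M. Viana, ``The Lyapunov exponents of generic volume-preserving and symplectic maps,'' \emph{Ann. of Math.}, vol.~161, pp.~1423--1485, 2005.
\bibitem{sanmartin} L. A. B. San Martin and P. A. Tonelli, ``Semigroup actions on homogeneous spaces,'' \emph{Semigroup Forum}, vol.~50, pp.~59--88, 1995.
\bibitem{schreiber} S. J. Schreiber, ``On growth rates of subadditive functions for semiflows,'' \emph{J. Differential Equations}, vol.~148, pp.~334--350, 1998.
\bibitem{sturman} R. Sturman and J. Stark, ``Semi-uniform ergodic theorems and applications to forced systems,'' \emph{Nonlinearity}, vol.~13, pp.~113--143, 2000.
\bibitem{gqs} V. Guillemin, D. Quillen, and S. Sternberg, ``The classification of the irreducible complex algebras of infinite type,'' \emph{J. Analyse Math.}, vol.~18, pp.~107--112, 1967.
\bibitem{kn} S. Kobayashi and T. Nagano, ``On filtered Lie algebras and geometric structures III,'' \emph{J. Math. Mech.}, vol.~14, pp.~679--706, 1965.
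\bibitem{fulton} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{magnus} W. Magnus and S. Winkler, \emph{Hill's Equation}. Interscience, 1966.
\end{thebibliography}
\end{document}
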